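# Lookup with an Index: The Exact Information Frontier of $k$-Probe Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

A probe of a hash table tells a lookup only whether its key is there. To find each of $n$ keys in a full table within $k$ probes, the lookup therefore needs an index that depends on the stored set. Schmidt and Siegel (1990) showed that the index needs $\Omega(ne^{-k}/k^2)$ bits and that $O(ne^{-k})$ suffice, apart from a doubly logarithmic term in the universe size. We close this gap and determine the constant for every $k$. The least size is
$$n\,\sup_{\lambda>0}\ \log_2\frac{\lambda\,e^{1-\lambda/k}}{k\,(1-e^{-\lambda})}+o(n),$$
which is $0.107$ bits per key for three probes and $(1+o(1))e^{-k}\log_2e$ bits per key as $k$ grows. More generally, we give the exact number of bits per key for every load, page size and allowed fraction of unplaced keys. It vanishes exactly up to the cuckoo-hashing threshold, so no way of choosing probes passes that threshold with $o(n)$ bits of index. Two facts that hold at every finite size drive the proof. Uniformly random lists of pages maximize the probability that the keys fit. The overflow of a Poisson number of keys is a mixed Poisson variable whose parameter is the overflow of a deterministic fluid from pages of independent Gamma capacities.

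## 1 Introduction

A lookup that only tests cells for its own key learns little from a failed test. With $k$ probes it finds the key only if the key lies in one of $k$ places that it could have named in advance. If those places are chosen at random and the table is full, about $ne^{-k}$ of the $n$ cells are named by no stored key, and the keys cannot all be placed.

There are two remedies. Cuckoo hashing leaves part of the table empty (Pagh and Rodler, 2004; Fotakis et al., 2005). Perfect hashing keeps a small index, computed from the stored set, that steers the probes. For one probe and a full table the index costs $\log_2e$ bits per key (Mehlhorn, 1982; Fredman and Komlós, 1984). For $k$ probes, Schmidt and Siegel (1990) proved the bounds
$$\Omega\big(ne^{-k}/k^2+\log\log u\big)\qquad\text{and}\qquad O\big(ne^{-k}+\log\log u\big),$$
where $u$ is the size of the universe. We know of no later improvement to either bound. Which is right? What does each further probe save? Can correlated probes do better than random ones, with or without an index?

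We approach these questions through the accounting that Yueksel (2026) developed for a learner that interleaves side information with calls to an accept-or-reject verifier. There, the run on which every verification is rejected turns the learner into a list. A reference law that replaces only the side information then prices that information by a maximum-coverage problem. A probe is such a verification, and an index is such side information. The coverage problem that results asks which lists let the most key sets fit, and we solve it.

**Contributions.**

- *Optimal lists* (Section 2). Among all distributions on lists of mean length at most $k$, uniform $k$-subsets maximize the probability that $n$ keys fit, at every table size (Theorem 2). The logarithm of this probability determines the price of the index, however index reads and probes are interleaved (Theorem 3).
- *Information frontier* (Section 3). An exact identity moves the randomness from the keys to the page capacities (Theorem 4). It yields the price per key for every number of probes, page size, load and stash size (Theorem 5). The price is zero exactly up to the cuckoo threshold (Corollary 6).
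- *Full tables* (Section 4). At full load the frontier is a one-variable maximum. A bound valid for all $n$ and $k$ removes the factor $k^2$ of Schmidt and Siegel (Theorem 7). Given random hash functions, the price of a full table of single cells can be approached with expected linear construction time (Proposition 8).

The reduction to coverage follows Yueksel (2026), and for an index of fixed length it becomes the usual counting argument. The link between Hall's condition and volumes is due to Postnikov (2009), and the inequalities for mixed volumes are classical. Our contribution is their consequence for hashing, the fluid identity, and the evaluation of the exponent with matching bounds. Complete proofs are in the appendix.

## 2 Lookup with side information

**Model.** A set $S$ of $n$ keys from $[u]$ is to be stored in a table of $m$ *pages* with $b$ slots each. Up to $d$ keys may be left out, to be discarded or kept in a stash. We write $N=bm+d$ and assume $2\le n\le N$, $1\le k\le m$ and $u\ge2n$.

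A *scheme* consists of a builder and a lookup, which share a free seed $\xi$ independent of $S$. The builder sees $S$, fills the table and writes an *index* $Z$. The lookup for a key $x$ repeatedly reads part of the index, *probes* a page, or stops. A probe is accepted if $x$ is stored in that page and rejected otherwise. Each action is a function of $x$, $\xi$ and the replies so far. The lookup makes at most $k$ probes, and for every key in the table one of them must be accepted. Schmidt and Siegel's problem is the case $b=1$, $d=0$, $m=n$.

We consider two prices:

- $B_{\rm info}$ is the infimum of $I(S;Z\mid\xi)$, in bits, over all schemes, with $S$ uniform. It is a lower bound on the expected length of any prefix-free index.
- $B_{\rm len}$ is the least $\ell$ for which a deterministic scheme without a seed has $Z\in\{0,1\}^\ell$ for every $S$.

A *list* is a set of pages. The *overflow* of a sequence of lists is the least number of them that must be left out so that each of the others can be assigned one of its pages, with at most $b$ per page. The lists *fit* if their overflow is at most $d$. A set $S$ fits a map $h$ from keys to lists if the lists $h(x)$, $x\in S$, fit.

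**Proposition 1 (Lookups are lists).** *In every scheme, $(\xi,Z)$ determines a map $h$ from keys to lists of at most $k$ pages such that $S$ fits $h$. Conversely, any index that determines such a map gives a scheme.*

The list $h(x)$ consists of the pages that the lookup for $x$ visits when every probe is rejected (Appendix A).

### 2.1 The best lists

For a distribution $\mu$ on lists, let $P_j(\mu)$ be the probability that $j$ independent lists drawn from $\mu$ fit. Let $\mu_k$ be uniform on the $k$-subsets of $[m]$, and put $P_j=P_j(\mu_k)$.

**Theorem 2 (Uniform lists are optimal).** *For all $m,b,d,n$ and every distribution $\mu$ with $\mathbb E_\mu|L|\le k$,*
$$P_n(\mu)\le P_n .$$
*Since $d$ is arbitrary, the overflow under $\mu_k$ is stochastically smallest.*

*Proof idea.* Replace each list by the simplex spanned by the origin and the unit vectors of its slots, and let $K_\mu$ be the Minkowski average of these simplices under $\mu$. Then $P_n(\mu)$ is a mixed volume in which $K_\mu$ appears $n$ times. Its $n$th root is concave in $\mu$, so averaging over permutations of the pages cannot lower it (Appendix B).

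Counting unnamed cells does not show this. Suppose that every list is one of $m/k$ disjoint blocks of $k$ cells. For large $k$ at full load, all cells are then named with probability roughly $\exp(-ne^{-k}/k)$, far more often than under $\mu_k$. A sharp bound has to use the fact that different cells need different keys.

### 2.2 From coverage to bits

**Theorem 3 (Price of the index).**
$$\log_2\frac1{P_n}-\frac{n^2}{u}\log_2e\ \le\ B_{\rm info}\ \le\ \log_2\frac1{P_n},$$
$$B_{\rm info}\ \le\ B_{\rm len}\ \le\ \log_2\frac1{P_n}+\log_2(n\ln u)+2 .$$

*Why the bounds hold.* Keep the key set, the seed and the lookup, and redraw the index from its predictive law given the seed. The divergence to this reference law is $I(S;Z\mid\xi)$. Under it the lists are independent of $S$, so Theorem 2 bounds the chance that $S$ fits. For the upper bounds, the index names a random map that $S$ fits (Appendix A).

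The converse uses only the mean length of $h(x)$ over $x\in[u]$. It therefore survives if some keys get more than $k$ probes, provided that this mean is at most $k$ for every value of $(\xi,Z)$.

## 3 The information frontier

**Fluid law.** It remains to compute $P_n$. The next identity replaces random keys and fixed capacities by a fixed amount of fluid and random capacities. Write $\mathrm{Po}(\theta)$ for a Poisson variable of mean $\theta$. Let $G,G_1,\dots,G_m$ be independent, each a sum of $b$ independent exponential variables of mean one.

**Theorem 4 (Fluid law).** *Let $\mu$ be any distribution on lists, let $\theta>0$, and put*
$$F=\max_{B\subseteq[m]}\Big\{\theta\,\mu\{L\subseteq B\}-\sum_{v\in B}G_v\Big\}.\tag{1}$$
*The overflow of $\mathrm{Po}(\theta)$ independent lists drawn from $\mu$ has the same law as $\mathrm{Po}(F)$.*

The proof integrates the volume polynomial behind Theorem 2 against an exponential weight (Appendix C). Under $\mu_k$ the first term of (1) depends only on $|B|$. The best $B$ then consists of the pages of least capacity, and no matching problem is left.

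**The exponent.** Let
$$D(\beta\|a)=\beta\ln(\beta/a)-\beta+a$$
be the relative entropy of $\mathrm{Po}(\beta)$ with respect to $\mathrm{Po}(a)$. For $a>0$ and $\delta\ge0$, define
$$M_a(\tau)=\min_{0\le x\le1}\{ax^k+\tau(1-x)\},$$
$$J(a)=\sup_{0\le c<1,\ \tau\ge0}\Big\{c\,M_a(\tau)-\ln\mathbb E\,e^{c\min(G,\tau)}+\delta\ln(1-c)\Big\}.\tag{2}$$

**Theorem 5 (Information frontier).** *Fix $k$ and $b$. Let $m\to\infty$ with $n/m\to\beta>0$, $d/m\to\delta\ge0$ and $n\le bm+d$. Then*
$$-\frac1m\ln P_n\ \longrightarrow\ \Lambda(\beta,\delta):=\sup_{a>0}\big\{J(a)-D(\beta\|a)\big\}.\tag{3}$$
*If also $u/n\to\infty$ and $\log\log u=o(n)$, then $B_{\rm info}/n$ and $B_{\rm len}/n$ both converge to*
$$\mathcal R_{k,b}(\beta,\delta)=\frac{\Lambda(\beta,\delta)}{\beta\ln2}.$$

*Proof idea.* The parameter $a$ is a reference density of keys, and $D(\beta\|a)$ pays for using it. At that density, a Chernoff bound on the pages of capacity below $\tau$ gives (2). For the matching bound we tilt each capacity by $e^{c\min(G,\tau)}$, with $c$ and $\tau$ optimal. The tilt controls the overflow at one cutoff, and we must show that no other cutoff does worse. This follows because the tilted capacity density, divided by the density that describes the fluid, is log-concave (Appendix D).

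**Where the index is free.** Write $Q_j(\lambda)=\mathbb P(\mathrm{Po}(\lambda)\ge j)$.

**Corollary 6 (No scheme passes the cuckoo threshold for free).** *For $0<\beta\le b+\delta$, we have $\Lambda(\beta,\delta)=0$ if and only if*
$$\beta\ \le\ \beta^\star:=\inf_{\lambda>0}\frac{b\,Q_{b+1}(\lambda)+\delta}{Q_b(\lambda)^k}.$$
*For $\beta>\beta^\star$, the probability $P_n(\mu)$ is exponentially small, uniformly over all $\mu$ of mean length at most $k$. If also $u/n\to\infty$, every scheme needs $\Omega(n)$ bits of index.*

At $\delta=0$, $\beta^\star$ is the known threshold of cuckoo hashing with $k$ random pages. The load $\beta^\star/b$ is $0.5$ for $(k,b)=(2,1)$, $0.918$ for $(3,1)$ and $0.980$ for $(2,4)$. The corollary shows that these numbers limit every scheme in the model whose index has $o(n)$ bits.

## 4 Full tables

**Theorem 7 (Price of a full table).**

*(i) For all $k$ and $b$,*
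$$\Lambda(b,0)=\sup_{\lambda>0}\Big\{\ln\frac1{Q_b(\lambda)}-D\big(b\,\|\,\lambda/k\big)\Big\}.\tag{4}$$
*If $k=1$ or $(k,b)=(2,1)$, the supremum is the limit as $\lambda\to0$. Otherwise it is attained at a positive root of $\lambda Q_b(\lambda)=kb\,Q_{b+1}(\lambda)$.*

*(ii) As $k\to\infty$, $\mathcal R_{k,1}(1,0)=(1+o(1))\,e^{-k}\log_2e$.*

*(iii) Let $b=1$, $d=0$ and $m=n$. For all $1\le k\le n$ we have $P_n\le2(1-e^{-k})^n$. Hence, if $u\ge n^2$,*
$$B_{\rm len}\ \ge\ B_{\rm info}\ \ge\ ne^{-k}\log_2e-3 .$$

The upper bound of Schmidt and Siegel thus has the right order, and its best asymptotic constant is $\log_2e$. The proof is in Appendix E. Table 1 evaluates (4).

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $b=1$ | 1.44 | 0.443 | 0.107 | 0.0322 |
| $b=2$ | 0.943 | 0.108 | 0.0145 | 0.00227 |
| $b=4$ | 0.589 | 0.0193 | 0.000849 | 0.0000337 |

**Table 1. Bits of index per key in a full table**, with $k$ probes of pages of $b$ slots, to three significant digits.

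**Building the index.** The scheme behind Theorem 3 searches exponentially many maps. The standard device of splitting the keys into small groups removes this cost.

**Proposition 8 (Approaching the price in linear time).** *Fix $k$ and $\eta>0$, and let $b=1$, $d=0$, $m=n$. Suppose that the seed provides independent fully random hash functions at unit cost on a word RAM. For large $n$ there is a scheme with expected index length at most $(\mathcal R_{k,1}(1,0)+\eta)n$, expected construction time $O(n)$ and expected lookup time $O(1)$.*

## 5 Related work

**Program size of hashing.** The one-probe price is due to Mehlhorn (1982) and Fredman and Komlós (1984), and Hagerup and Tholey (2001) attain it with constant evaluation time. Mairson (1983) treats one probe of a page. For $k=1$ the pages are independent in the Poisson model, and we claim no novelty for that case. Schmidt and Siegel (1990) is the closest earlier work. For $k=2$, $b=1$ and $m=n$, the success probability of random lists is $(2/e)^n$ up to polynomial factors, and ShockHash is built on it (Lehmann, Sanders and Walzer, 2024). The split-and-search construction of Proposition 8 is the one used there and in RecSplit (Esposito, Mueller Graf and Vigna, 2020).

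**Cuckoo thresholds.** For uniformly random choices, the thresholds for $b=1$ were found by Dietzfelbinger et al. (2010), Fountoulakis and Panagiotou (2012) and Frieze and Melsted (2012). For larger pages see Cain, Sanders and Wormald (2007), Fernholz and Ramachandran (2007), Lelarge (2012) and Fountoulakis, Khosla and Panagiotou (2016). Kirsch, Mitzenmacher and Wieder (2009) introduced the stash. Theorem 5 gives the exponential rate of success beyond the threshold.

**Choosing the lists.** Dietzfelbinger and Rink (2012) optimize the number of choices per key when the choices themselves are independent and uniform. Double hashing (Mitzenmacher, Panagiotou and Walzer, 2018) and spatial coupling (Walzer, 2021) use correlated choices and match or approach the uniform threshold. Theorem 2 allows arbitrary correlations and shows that none exceeds it. Yao's (1985) theorem on the optimality of uniform hashing concerns a different quantity, the retrieval cost under greedy insertion.

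**Volumes and matchings.** Lemma 9 is a form of Postnikov's (2009) volume formula, whose case of nested lists goes back to Stanley and Pitman (2002). Stanley (1981) introduced mixed volumes as a source of log-concave combinatorial sequences. The concavity used in Theorem 2 also follows from the log-concavity of matroid basis polynomials (Anari, Oveis Gharan and Vinzant, 2018; Brändén and Huh, 2020). Averaging such a function over a symmetry group is a known device.

**Verification with side information.** Proposition 1 and the converse in Theorem 3 specialize the all-rejected simulation and the selective change of measure of Yueksel (2026). In the terms of that paper, key sets are worlds, maps are responses, and acceptance sets overlap. It shows that under a transitive symmetry the price is determined by the best coverage. It does not consider hashing, and it leaves the best coverage as an optimization problem.

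## 6 Limitations and conclusion

A probe here reveals only whether the key sought is present. A lookup that computes with the other keys it sees is outside the model, and it can manage with far less memory (Fiat, Naor, Schmidt and Siegel, 1992). The set is static. Theorem 5 fixes $k$ and $b$ and requires $u/n\to\infty$; it does not determine the $o(n)$ term. Proposition 8 assumes fully random hash functions, and its constants grow very quickly as $\eta\to0$.

**What this means for table design.** If only the chance that the keys fit matters, $k$ distinct uniform pages are the best choice at every size. Up to the cuckoo threshold, $o(n)$ bits of index suffice. Beyond it the index has linear size, given by (3). That size can be small: with two probes and four slots per page, raising the load from $98\%$ to $100\%$ costs about $0.02$ bits per key.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked. The numerical values are evaluations of the stated formulas, and no proof relies on them.

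---

# Appendix

**Where each result is proved.** Proposition 1 and Theorem 3: Appendix A, which uses Theorem 2. Theorem 2: Appendix B. Theorem 4: Appendix C. Theorem 5 and Corollary 6: Appendix D. Theorem 7: Appendix E. Proposition 8: Appendix F. Throughout, $\mathrm{KL}$ is relative entropy in nats.

## A Lists and the price of the index

### A.1 Proof of Proposition 1

Fix $\xi$ and $Z$. Run the lookup for $x$, answering index reads from $Z$ and rejecting every probe. Let $h(x)$ be the set of pages named by its first $k$ probes, or by all its probes if there are fewer. If the run reaches a history on which the lookup is undefined, stop there.

Let $x$ be a key in the table. Its true run agrees with the simulated run up to the first accepted probe. That probe therefore names a page of $h(x)$ that holds $x$. Assign $x$ to this page. No page receives more than $b$ keys, and at most $d$ keys of $S$ are unassigned, so $S$ fits $h$.

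Conversely, if $S$ fits $h$, the builder stores the corresponding assignment and the lookup probes the pages of $h(x)$ in turn. ∎

### A.2 Proof of Theorem 3

*Converse.* Fix a map $h$ whose mean list length is at most $k$, and let $\mu$ be the law of $h(x)$ for $x$ uniform on $[u]$. A sample of $n$ independent uniform keys has no repetition with probability
$$\rho=\prod_{i<n}(1-i/u)\ge e^{-n^2/u},$$
because $1-y\ge e^{-2y}$ on $[0,1/2]$. Given no repetition, the sample is a uniform $n$-set. By Theorem 2,
$$\rho\;\mathbb P(S\text{ fits }h)\le P_n(\mu)\le P_n .$$

Let $\mathsf P$ be the law of $(\xi,S,Z)$ in a scheme. Let $\widetilde{\mathsf P}$ give $(\xi,S)$ the same law but draw $Z$ from $\mathsf P(\cdot\mid\xi)$, independently of $S$. Then $\mathrm{KL}(\mathsf P\|\widetilde{\mathsf P})=I(S;Z\mid\xi)\ln2$.

Consider the event that $S$ fits the map determined by $(\xi,Z)$. It has probability one under $\mathsf P$, by Proposition 1. Under $\widetilde{\mathsf P}$ the map is independent of $S$, so the event has probability at most $P_n/\rho$. Data processing gives $\mathrm{KL}(\mathsf P\|\widetilde{\mathsf P})\ge\ln(\rho/P_n)$, which is the lower bound. The inequality $B_{\rm info}\le B_{\rm len}$ holds because $I(S;Z)\le H(Z)$.

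*Achievability.* Let $\omega$ be the law of a map whose values are independent with law $\mu_k$. Every fixed $S$ fits such a map with probability $P_n$. Let the builder draw $Z$ from $\omega$ conditioned on $S$ fitting it. Then
$$I(S;Z)\ln2\le\mathbb E\,\mathrm{KL}(\mathsf P_{Z\mid S}\|\omega)=\ln(1/P_n).$$

For a fixed-length index, draw $r=\lceil(n\ln u)/P_n\rceil$ independent maps from $\omega$. A fixed $S$ fits none of them with probability at most $e^{-rP_n}\le u^{-n}$. There are fewer than $u^n$ sets, so some family of $r$ maps serves them all. The index names a member of this family in $\lceil\log_2r\rceil\le\log_2((n\ln u)/P_n)+2$ bits. ∎

## B Placements as mixed volumes

We use the following facts about the mixed volume $\mathrm{MV}$ of $N$ nonempty compact convex sets in $\mathbb R^N$ (Schneider, 2014, Sections 5.1, 7.3 and 7.4). The notation $K[j]$ means $j$ copies of $K$.

- **(V1)** $\mathrm{MV}$ is symmetric, nonnegative and monotone under inclusion. It is linear in each argument under Minkowski combinations with nonnegative coefficients. Also $\mathrm{MV}(K[N])=\operatorname{vol}K$ and $\mathrm{MV}([0,e_1],\dots,[0,e_N])=1/N!$.
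- **(V2)** $\mathrm{MV}(K_1,\dots,K_N)>0$ if and only if there are segments in $K_1,\dots,K_N$ with linearly independent directions.
- **(V3)** The sequence $j\mapsto\mathrm{MV}(K[j],K'[N-j])$ is log-concave (Alexandrov–Fenchel).
- **(V4)** For $1\le j\le N$, the map $K\mapsto\mathrm{MV}(K[j],K'[N-j])^{1/j}$ is concave under Minkowski combinations (general Brunn–Minkowski theorem).

Identify $[N]$ with the $bm$ slots of the table together with $d$ stash slots. For a list $L$, let $\hat L\subseteq[N]$ consist of the slots of its pages and all stash slots. Lists $L_1,\dots,L_j$ fit exactly when $\hat L_1,\dots,\hat L_j$ have distinct representatives. Put
$$\Delta_A=\operatorname{conv}\big(\{0\}\cup\{e_i:i\in A\}\big),\qquad\Delta=\Delta_{[N]},\qquad K_\mu=\sum_L\mu(L)\,\Delta_{\hat L}.$$

A point $t\ge0$ lies in $\sum_Ay_A\Delta_A$ exactly when demands $t_i$ can be met from supplies $y_A$, with supply $y_A$ usable only in $A$. Write $t(X)=\sum_{i\in X}t_i$. By the max-flow min-cut theorem,
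$$\sum_Ay_A\Delta_A=\Big\{t\ge0:\ t(X)\le\sum_{A:\,A\cap X\ne\emptyset}y_A\ \text{ for all }X\subseteq[N]\Big\}.\tag{5}$$

**Lemma 9 (after Postnikov, 2009).** *For $0\le j\le N$, $\;P_j(\mu)=N!\,\mathrm{MV}(K_\mu[j],\Delta[N-j])$.*

*Proof.* We claim that $N!\,\mathrm{MV}(\Delta_{A_1},\dots,\Delta_{A_N})$ is $1$ if $A_1,\dots,A_N$ have distinct representatives, and $0$ otherwise.

If they have distinct representatives, the simplices contain the $N$ coordinate segments in some order, and all of them lie in $\Delta$. By (V1) the mixed volume is at least $1/N!$ and at most $\operatorname{vol}\Delta=1/N!$. If the mixed volume is positive, (V2) gives a nonsingular matrix whose $i$th row is supported on $A_i$. A nonzero term of its determinant gives distinct representatives. This proves the claim.

Appending $N-j$ copies of $[N]$ to $j$ sets does not change whether they have distinct representatives. Apply the claim to $\hat L_1,\dots,\hat L_j,[N],\dots,[N]$ and average over the independent lists, using linearity. ∎

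### Proof of Theorem 2

Let $\bar\mu$ be the average of $\mu$ over all permutations of the pages. Permuting pages does not change $P_n$, and $K_\mu$ is linear in $\mu$. Lemma 9 and (V4) therefore give $P_n(\mu)\le P_n(\bar\mu)$.

Under $\bar\mu$ a list is uniform given its length. So for $B\subseteq[m]$,
$$\bar\mu\{L\subseteq B\}=\mathbb E_\mu\,\phi(|L|),\qquad\phi(i)=\binom{|B|}{i}\Big/\binom mi\quad(0\le i\le m).$$
If $B=[m]$, then $\phi\equiv1$. Otherwise put $r=m-|B|$. The difference $\phi(i)-\phi(i+1)$ is the probability that, in a random order of the pages, the first page outside $B$ has position $i+1$. This probability is $\binom{m-i-1}{r-1}/\binom mr$, which is nonnegative and nonincreasing in $i$. Thus $\phi$ is nonincreasing and convex, and Jensen's inequality gives
$$\bar\mu\{L\subseteq B\}\ge\phi(k)=\mu_k\{L\subseteq B\}.$$

Now compare the descriptions (5) of $K_{\bar\mu}$ and $K_{\mu_k}$. If $X$ contains a stash slot, the right side is $1$ for both. Otherwise it is one minus the probability that $L\subseteq B$, where $B$ is the set of pages that $X$ misses. Hence $K_{\bar\mu}\subseteq K_{\mu_k}$, and monotonicity gives $P_n(\bar\mu)\le P_n$. ∎

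### Two facts about the sequence $P_j$

For $0<j<N$, Lemma 9 and (V3) give
$$P_j^2\ge P_{j-1}P_{j+1}.\tag{6}$$
For $0\le j<N$,
$$P_j\ \ge\ P_{j+1}\ \ge\ \frac{N-j}{N}\,P_j .\tag{7}$$
The first inequality in (7) is clear. For the second, fix distinct representatives for the first $j$ lists, leaving $N-j$ slots free. If a stash slot is free, the next list fits. Otherwise at least $(N-j)/b$ pages have a free slot, and the next list contains one of them with probability at least $(N-j)/(bm)$.

In particular, $P_j>0$ for $j\le N$. For $j>N$ we have $P_j=0$.

## C Proof of the fluid law

Fix $d\ge0$. The probability that $\mathrm{Po}(\theta)$ lists have overflow at most $d$ is
$$\Pi_\mu(\theta)=\sum_{j=0}^Ne^{-\theta}\frac{\theta^j}{j!}P_j(\mu).$$
By Lemma 9 and linearity, for $w\ge0$,
$$\operatorname{vol}(\theta K_\mu+w\Delta)=\sum_{j=0}^N\frac{\theta^j}{j!}\,\frac{w^{N-j}}{(N-j)!}\,P_j(\mu).$$
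Multiply by $e^{-\theta-w}$ and integrate over $w\ge0$. The right side becomes $\Pi_\mu(\theta)$. Exchanging the integrals on the left gives
$$\Pi_\mu(\theta)=\int_{t\ge0}e^{-\theta-w(t)}\,dt,\qquad w(t)=\min\{w\ge0:\ t\in\theta K_\mu+w\Delta\}.$$

By (5), with $Y$ the complement of $X$,
$$w(t)=\max_X\big\{t(X)-\theta\mu\{\hat L\cap X\ne\emptyset\}\big\}=t([N])-\theta+\max_Y\big\{\theta\mu\{\hat L\subseteq Y\}-t(Y)\big\}.$$
The choice $X=\emptyset$ accounts for the constraint $w\ge0$. Now $e^{-t([N])}$ is the density of $N$ independent exponential variables $T_i$ of mean one. Hence
$$\Pi_\mu(\theta)=\mathbb E\exp\Big(-\max_Y\big\{\theta\mu\{\hat L\subseteq Y\}-T(Y)\big\}\Big).$$

Let $G_v$ be the sum of the $T_i$ over page $v$, and let $G_0$ be their sum over the stash, with $G_0=0$ if $d=0$. We evaluate the maximum as follows.

- The set $Y=\emptyset$ has value at least zero.
- A set that omits a stash slot contains no $\hat L$, so its value is at most zero.
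- Among sets that contain the stash, removing the slots of an incomplete page cannot lower the value. The best value among these sets is therefore $F-G_0$.

So the maximum is $(F-G_0)_+$. With one further independent exponential variable $T'$,
$$\Pi_\mu(\theta)=\mathbb E\,e^{-(F-G_0)_+}=\mathbb P(G_0+T'>F)=\mathbb P(\mathrm{Po}(F)\le d).$$
The last step holds because $G_0+T'$ is the time of the $(d+1)$st point of a unit-rate Poisson process independent of $F$. The law of $F$ does not depend on $d$, and $d$ was arbitrary. ∎

## D The exponent

Write $\Pi=\Pi_{\mu_k}$. Let $\gamma$ be the law of $G$, with density $t^{b-1}e^{-t}/(b-1)!$.

### D.1 The fluid overflow for uniform lists

Since $y\mapsto aky^{k-1}$ is nondecreasing,
$$M_a(\tau)=\int_0^1\min(aky^{k-1},\tau)\,dy,\qquad ax^k=\max_{\tau\ge0}\{M_a(\tau)-\tau(1-x)\}.\tag{8}$$
The maximum is attained at $\tau=akx^{k-1}$. Also $M_a(\tau)=a$ for $\tau\ge ak$, and $|M_a-M_{a'}|\le|a-a'|$.

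Comparing sampling with and without replacement gives, for $x=|B|/m$,
$$x^k-k^2/m\ \le\ \mu_k\{L\subseteq B\}\ \le\ x^k .$$
Take $\theta=am$ in (1), insert (8), and maximize over $B$ before $\tau$. For fixed $\tau$, page $v$ costs $G_v$ if it is in $B$ and $\tau$ if it is not. Therefore
$$\widetilde F-ak^2\le F\le\widetilde F,\qquad\widetilde F=\max_{\tau\ge0}\Big\{mM_a(\tau)-\sum_{v=1}^m\min(G_v,\tau)\Big\}.\tag{9}$$
Both here and in (2), it suffices to take $\tau\le ak$.

### D.2 One cutoff suffices

**Lemma 10.** *Let $\sigma$ be $C^1$ on $[0,r]$ and $C^2$ on $(0,r)$, with $\sigma(0)=\sigma'(0)=0$. Suppose that at every point of $(0,r)$, $\sigma''$ has the same sign as a concave function $g$. If $\tau\in(0,r]$ satisfies $\sigma(\tau)\ge0$ and $\sigma'(\tau)=0$, then $\sigma\le\sigma(\tau)$ on $[0,r]$.*

*Proof.* A concave function cannot take the signs $+,-,+$ at three increasing points, so neither can $\sigma''$. Suppose that $\sigma(s)>\sigma(\tau)$.

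If $s<\tau$, there are points $0<s_1<s<s_2<\tau$ with $\sigma'(s_1)>0>\sigma'(s_2)$. Since $\sigma'(0)=\sigma'(\tau)=0$, the mean value theorem produces the forbidden signs.

If $s>\tau$, then $\sigma'(s_2)>0$ for some $s_2\in(\tau,s)$. Suppose first that $\sigma'$ does not vanish identically on $[0,\tau]$. Then $\sigma(\tau)\ge0$ gives $s_1\in(0,\tau)$ with $\sigma'(s_1)>0$, and the values of $\sigma'$ at $0,s_1,\tau,s_2$ produce the forbidden signs. If instead $\sigma'$ vanishes on $[0,\tau]$, then $g=0$ on $(0,\tau)$. Concavity gives $g\le0$ afterwards, which contradicts $\sigma'(s_2)>0$. ∎

### D.3 A Poisson number of keys

**Lemma 11.** *If $a_m\to a>0$ and $d/m\to\delta$, then $-\frac1m\ln\Pi(a_mm)\to J(a)$.*

*Proof.* **Upper bound on $\Pi$.** For $0\le c<1$, Theorem 4 and Markov's inequality give
$$\Pi(a_mm)\le(1-c)^{-d}\,\mathbb E(1-c)^{\mathrm{Po}(F)}=(1-c)^{-d}\,\mathbb E\,e^{-cF}.$$
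By (9) and independence, for every $\tau\ge0$,
$$\mathbb E\,e^{-cF}\le e^{a_mk^2}\Big(e^{-cM_{a_m}(\tau)}\,\mathbb E\,e^{c\min(G,\tau)}\Big)^m .$$
Taking limits and then optimizing over $c$ and $\tau$ gives $\liminf-\frac1m\ln\Pi(a_mm)\ge J(a)$.

**Lower bound from a tilted law.** For $f\ge0$ put
$$\ell(f)=\sup_{0\le c<1}\{cf+\delta\ln(1-c)\}.$$
This equals $0$ for $f\le\delta$ and $D(\delta\|f)$ for $f>\delta$, so it is continuous. For fixed $f>0$,
$$\mathbb P(\mathrm{Po}(fm)\le d)\ge e^{-m\ell(f)-o(m)}.$$
For $f<\delta$ this is the law of large numbers. For $f\ge\delta$ it is Stirling's formula applied to the single term at $d$.

Let $\nu$ be a probability law with $\ln(d\nu/d\gamma)$ bounded. For $T\sim\nu$ define
$$\sigma(s)=M_a(s)-\mathbb E_\nu\min(T,s),\qquad\sigma^\star=\max_{s\ge0}\sigma(s)=\max_{0\le s\le ak}\sigma(s)\ge0 .\tag{10}$$
If the $G_v$ are drawn from $\nu$, then $\widetilde F/m\to\sigma^\star$ in probability. Indeed, the cutoffs in (9) range over a bounded interval, on which the law of large numbers is uniform because $s\mapsto\min(t,s)$ is 1-Lipschitz.

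For $\eta>0$, consider the event that
$$\widetilde F\le m(\sigma^\star+\eta)\qquad\text{and}\qquad\sum_v\ln\frac{d\nu}{d\gamma}(G_v)\le m\big(\mathrm{KL}(\nu\|\gamma)+\eta\big).$$
Its probability under $\nu$ tends to one. So its probability under $\gamma$ is at least $\frac12e^{-m(\mathrm{KL}(\nu\|\gamma)+\eta)}$ for large $m$. On this event $F\le m(\sigma^\star+\eta)$. Applying Theorem 4 and letting $\eta\to0$,
$$\limsup-\frac1m\ln\Pi(a_mm)\le\mathrm{KL}(\nu\|\gamma)+\ell(\sigma^\star).\tag{11}$$

**Choosing the tilt.** We find $\nu$ for which the right side of (11) is $J(a)$. Let $\psi(c,\tau)$ be the expression in braces in (2). If $\delta=0$, omit its last term and allow $c=1$, by continuity. If $\delta>0$, then $\psi\to-\infty$ as $c\to1$, uniformly in $\tau$. In either case $\psi$ attains its supremum $J(a)$ at some point with $\tau\le ak$. Since $\psi(0,\cdot)=0$, we have $J(a)\ge0$.

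Suppose that $J(a)=0$. Then for every $s\ge0$,
$$\partial_c\psi(0,s)=M_a(s)-\mathbb E\min(G,s)-\delta\le0 .\tag{12}$$
So $\nu=\gamma$ has $\sigma^\star\le\delta$, and the right side of (11) is zero.

Now suppose that $J(a)>0$, and let $(c,\tau)$ be a maximizer. Then $c>0$, and $\tau>0$ because $\psi(\cdot,0)\le0$. Define
$$\frac{d\nu}{d\gamma}(t)=\frac{e^{c\min(t,\tau)}}{\mathbb E\,e^{c\min(G,\tau)}},$$
and let $\sigma$ be as in (10). With the terms in $\delta$ omitted when $\delta=0$,
$$\psi(c,\tau)=\mathrm{KL}(\nu\|\gamma)+c\,\sigma(\tau)+\delta\ln(1-c),\qquad\partial_c\psi(c,\tau)=\sigma(\tau)-\frac{\delta}{1-c}.$$

If $c<1$, the derivative vanishes. Then $\sigma(\tau)=\delta/(1-c)\ge0$, and $c$ attains the supremum that defines $\ell(\sigma(\tau))$. If $c=1$, then $\delta=0$ and the derivative is nonnegative, so $\ell(\sigma(\tau))=\sigma(\tau)\ge0$. In both cases
$$\sigma(\tau)\ge0,\qquad J(a)=\mathrm{KL}(\nu\|\gamma)+\ell(\sigma(\tau)).$$

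It remains to show that $\sigma(\tau)=\sigma^\star$. Differentiating $\psi$ in $\tau$, from the left if $\tau=ak$, gives
$$\partial_\tau\psi(c,\tau)=c\,\big(M_a'(\tau)-\nu(T>\tau)\big)=c\,\sigma'(\tau).$$

For $k=1$ we have $\sigma'(s)=\nu(T\le s)>0$ on $(0,a)$. Optimality then forces $\tau=a$, which is where $\sigma$ is largest.

For $k\ge2$, (8) gives
$$\sigma'(s)=\nu(T\le s)-\Big(\frac s{ak}\Big)^{1/(k-1)}\qquad(0\le s\le ak).\tag{13}$$
Thus $\sigma(0)=\sigma'(0)=0$ and $\sigma'(ak)<0$. Optimality forces $\tau<ak$ and $\sigma'(\tau)=0$. On $(0,ak)$, $\sigma''$ is the difference of two positive continuous densities, so it has the sign of the logarithm of their ratio:
$$g(s)=\text{const}+\Big(b-\frac1{k-1}\Big)\ln s-s+c\min(s,\tau).$$
This function is concave, because $b\ge1\ge1/(k-1)$ and $c\ge0$. Lemma 10 gives $\sigma(\tau)=\sigma^\star$. ∎

### D.4 Proof of Theorem 5

By Stirling's bounds,
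$$\frac{e^{-mD(n/m\|a)}}{e\sqrt n}\ \le\ \mathbb P(\mathrm{Po}(am)=n)\ \le\ e^{-mD(n/m\|a)}.\tag{14}$$

*Converse.* For every $a>0$ we have $\mathbb P(\mathrm{Po}(am)=n)\,P_n\le\Pi(am)$. Lemma 11 and (14) give
$$\liminf-\frac1m\ln P_n\ge J(a)-D(\beta\|a).$$
Take the supremum over $a$.

*Achievability for $\beta<b+\delta$.* For large $m$ we have $n<N$. Put $\theta=(n+1)P_n/P_{n+1}$. By (6), the ratios of consecutive terms of the sequence $\theta^jP_j/j!$ are nonincreasing, and the ratio from $n$ to $n+1$ is one. The term at $n$ is therefore a largest one, and
$$\Pi(\theta)\le(N+1)\,\mathbb P(\mathrm{Po}(\theta)=n)\,P_n .$$
By (7), $n+1\le\theta\le(n+1)N/(N-n)$. So $\theta/m$ stays in a compact subset of $(0,\infty)$. Along any subsequence on which $\theta/m\to a$, Lemma 11 and (14) give
$$\limsup-\frac1m\ln P_n\le J(a)-D(\beta\|a)\le\Lambda(\beta,\delta).$$
Every subsequence contains such a subsequence, so the bound holds for the whole sequence.

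*Achievability for $\beta=b+\delta$.* We first check that $\Lambda(\beta',\delta)\le\Lambda(\beta,\delta)$ for $0<\beta'<\beta$. For $a\ge\beta$ we have $D(\beta'\|a)\ge D(\beta\|a)$. For $a<\beta$ we have $J(a)-D(\beta'\|a)\le J(\beta)\le\Lambda(\beta,\delta)$, because $J$ is nondecreasing.

Let $\beta'=\beta-\eta$ and $n'=\lfloor\beta'm\rfloor$. By (7),
$$P_n\ge P_N\ge P_{n'}\,\frac{(N-n')!}{N^{N-n'}}.$$
The previous case now gives $\limsup-\frac1m\ln P_n\le\Lambda(\beta,\delta)+\eta\ln(e\beta/\eta)$. Let $\eta\to0$.

This proves (3). The statement about $B_{\rm info}$ and $B_{\rm len}$ follows from Theorem 3, since $n^2/u$ and $\log_2(n\ln u)$ are $o(n)$. ∎

### D.5 Proof of Corollary 6

We show first that $\Lambda(\beta,\delta)=0$ if and only if $J(\beta)=0$. One direction follows from $\Lambda(\beta,\delta)\ge J(\beta)\ge0$.

Suppose that $J(\beta)=0$. Take $d=\lfloor\delta m\rfloor$, $0<\beta'<\beta$ and $n'=\lfloor\beta'm\rfloor$. By Lemma 11,
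$$e^{-o(m)}=\Pi(\beta m)\le\mathbb P(\mathrm{Po}(\beta m)<n')+P_{n'} .$$
The first term on the right is exponentially small, so $P_{n'}=e^{-o(m)}$. Theorem 5 then gives $J(a)\le D(\beta'\|a)$ for every $a$. Letting $\beta'\uparrow\beta$ gives $\Lambda(\beta,\delta)=0$.

Next, $J(\beta)=0$ is equivalent to
$$M_\beta(s)\le\mathbb E\min(G,s)+\delta\quad\text{for all }s\ge0 .\tag{15}$$
Necessity is (12). For sufficiency, Jensen's inequality and (15) give $\psi(c,s)\le c\delta+\delta\ln(1-c)\le0$.

Finally, we show that (15) is equivalent to $\beta\le\beta^\star$. We use $\mathbb P(G\le\lambda)=Q_b(\lambda)$ and $\mathbb E[G;G\le\lambda]=b\,Q_{b+1}(\lambda)$.

If $\beta\le\beta^\star$, take $x=Q_b(s)$ in the definition of $M_\beta$. Then
$$M_\beta(s)\le\mathbb E[G;G\le s]+\delta+s\,\mathbb P(G>s),$$
which is (15). If (15) holds, fix $\lambda>0$ and put $x=Q_b(\lambda)$ and $s=\beta kx^{k-1}$. By (8),
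$$\beta x^k=M_\beta(s)-s(1-x)\le\mathbb E\min(G,s)-s\,\mathbb P(G>\lambda)+\delta\le\mathbb E[G;G\le\lambda]+\delta .$$
Hence $\beta\le\beta^\star$. The remaining claims follow from Theorems 2, 3 and 5. ∎

## E Proof of Theorem 7

Here $\delta=0$. Write $\Phi(\lambda)=-\ln Q_b(\lambda)-D(b\|\lambda/k)$.

**(i) Lower bound.** Fix $\lambda>0$. For $a>\lambda/k$, take $\tau=ak$ and $c=1-\lambda/(ak)$ in (2). Then $cM_a(\tau)=a-\lambda/k$, and
$$\mathbb E\,e^{c\min(G,\tau)}=(1-c)^{-b}Q_b(\lambda)+e^{-\lambda}\sum_{j<b}\frac{\tau^j}{j!}=\Big(\frac{ak}\lambda\Big)^b\big(Q_b(\lambda)+O(1/a)\big).$$
So $J(a)-D(b\|a)\ge\Phi(\lambda)-O(1/a)$. Letting $a\to\infty$ gives $\Lambda(b,0)\ge\Phi(\lambda)$.

**(i) Upper bound.** Suppose first that $k\ge2$ and $(k,b)\ne(2,1)$. The ratio
$$\frac{\mathbb E[G\mid G\le\lambda]}{\lambda}=\frac{b\,Q_{b+1}(\lambda)}{\lambda\,Q_b(\lambda)}$$
is continuous in $\lambda$. It tends to $b/(b+1)>1/k$ at zero and to $0$ at infinity. Choose $\lambda>0$ at which it equals $1/k$.

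For any $a>0$, let $\nu$ be the law of $(ak/\lambda)\,G$ conditioned on $G\le\lambda$. It is supported on $[0,ak]$ and has mean $a$. Define $\sigma$ as in (10). Then $\sigma(0)=\sigma(ak)=0$, and by (13) also $\sigma'(0)=\sigma'(ak)=0$. On $(0,ak)$, $\sigma''$ has the sign of the concave function
$$\text{const}+\Big(b-\frac1{k-1}\Big)\ln s-\frac{\lambda s}{ak}.$$
Lemma 10 with $\tau=r=ak$ gives $\sigma\le0$ on $[0,ak]$, and $\sigma=0$ beyond.

The Gibbs inequality says that $\ln\mathbb E_\gamma e^{\varphi}\ge\mathbb E_\nu\varphi-\mathrm{KL}(\nu\|\gamma)$ for bounded $\varphi$. With $\varphi=c\min(\cdot,\tau)$ it gives $\psi(c,\tau)\le c\,\sigma(\tau)+\mathrm{KL}(\nu\|\gamma)$ for all $c$ and $\tau$. Hence
$$J(a)\le\mathrm{KL}(\nu\|\gamma)=b\ln\frac\lambda{ak}+a-\frac\lambda k-\ln Q_b(\lambda)=\Phi(\lambda)+D(b\|a).$$
This holds for every $a$, so $\Lambda(b,0)\le\Phi(\lambda)$.

For $(k,b)=(2,1)$, take $\nu$ uniform on $[0,2a]$. Then $\sigma\equiv0$, and
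$$J(a)\le a-\ln(2a)=1-\ln2+D(1\|a).$$
The constant $1-\ln2$ is $\Phi(0^+)$.

For $k=1$, $d=0$ and $n=bm$, direct counting gives $P_n=n!/(b!^m\,m^n)$. By Theorem 5, $\Lambda(b,0)=\ln(b!\,e^b/b^b)$, which is again $\Phi(0^+)$.

**(ii)** Let $b=1$. Then $\Lambda(1,0)\ge\Phi(k)=-\ln(1-e^{-k})\ge e^{-k}$.

For $k\ge3$ the supremum is attained at a root of $k=\lambda Q_1(\lambda)/Q_2(\lambda)$. The right side is bounded on bounded sets of $\lambda$, so $\lambda\to\infty$ as $k\to\infty$. The equation can be written as
$$k-\lambda=\frac{k\lambda}{e^\lambda-1}.$$
This gives first $\lambda/k\to1$ and then $k-\lambda\to0$. Therefore $\Lambda(1,0)\le-\ln(1-e^{-\lambda})=(1+o(1))e^{-k}$.

**(iii)** Let $K=K_{\mu_k}\subseteq\Delta\subset\mathbb R^n$. By Lemma 9, $P_n=\operatorname{vol}K/\operatorname{vol}\Delta$. The singleton constraints in (5) give $nK\subseteq[0,k]^n$.

Let $T$ have $n$ independent exponential coordinates of mean one. Its sum $\Sigma$ is independent of its direction $T/\Sigma$, and the direction is uniform on the face $\{t\ge0:t([n])=1\}$. Let $r\in[0,1]$ be the largest number with $rT/\Sigma\in K$. Since $K$ is convex and contains the origin, $\mathbb E\,r^n=\operatorname{vol}K/\operatorname{vol}\Delta=P_n$.

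For fixed $y\in[0,1]$, a change of variable gives
$$\mathbb P(\Sigma\le ny)=y^n\int_0^n\frac{s^{n-1}e^{-ys}}{(n-1)!}\,ds\ \ge\ y^n\,\mathbb P(\Sigma\le n)\ \ge\ \frac{y^n}2 .$$
The last step uses the fact that the median of a Gamma law is below its mean (Chen and Rubin, 1986). Consequently
$$\frac{P_n}2\ \le\ \mathbb P(\Sigma\le nr)=\mathbb P(T\in nK)\ \le\ (1-e^{-k})^n .$$
For $u\ge n^2$, Theorem 3 now gives $B_{\rm info}\ge ne^{-k}\log_2e-1-\log_2e$. ∎

## F Proof of Proposition 8

Let $p_j$ be the probability that $j$ uniform lists of length $\min(k,j)$ fit into $j$ cells, with $p_0=1$. Put $\mathcal R=\mathcal R_{k,1}(1,0)$. By (7), $p_j\ge j!/j^j\ge e^{-j}$. By Theorem 5, there is a constant $C=C(k,\eta)$ such that
$$\log_2(1/p_j)\le(\mathcal R+\eta/2)\,j+C\qquad\text{for all }j .$$

*Construction.* Fix an integer $g\ge2$. Hash the keys uniformly into $q=\lceil n/g\rceil$ groups, and give a group of $j$ keys $j$ consecutive cells. For each group, try fresh random maps into uniform lists within these cells until the group fits. The number of the successful trial is geometric with mean $1/p_j$. By Jensen's inequality, its binary expansion has expected length at most $\log_2(1/p_j)+1$.

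The index concatenates these expansions. It also stores two nondecreasing sequences of length $q$: the first cell of each group, and the position of its trial number. The Elias–Fano representation stores such a sequence with maximum $H$ in $O(q+q\log(1+H/q))$ bits and supports constant-time access to word-sized entries (Elias, 1974; Munro, 1996).

*Size.* Both maxima have expectation $O(n)$. By Jensen's inequality, the expected length of the index is at most
$$(\mathcal R+\eta/2)\,n+O\big(q\,(C+\log g)\big).$$
Choose $g$ so large that the second term is at most $\eta n/2$ for all large $n$.

*Time.* A trial is a bipartite matching computation and takes time polynomial in $j$. A group needs at most $e^j$ trials in expectation. Its size $j$ is binomial with mean at most $g$, so $\mathbb E[\operatorname{poly}(j)\,e^j]$ is bounded by a constant depending on $g$ and $k$. Construction therefore takes expected time $O(n)$.

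A lookup finds its group, reads a constant number of offsets and a trial number of constant expected length, computes its list, and probes at most $k$ cells. ∎
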